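# Worst-Case Noise Penalty of Phaseless Beam Alignment: A 4.1 dB Plateau and a Threshold at $K^2$ Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider millimeter wave (mmWave) beam alignment in which the magnitudes of a $K$-sparse channel $x\in\mathbb C^N$ are estimated from $T$ nonadaptive phaseless measurements. We ask how much of the noise immunity of an exhaustive beam sweep can be retained at equal training energy. Immunity is measured by the worst-case squared distance between noiseless observations, per unit of squared magnitude error. We prove that if $T=o(\min\{K^2,N\})$, no measurement matrix retains more than a fraction $2/(2+\pi)+o(1)$, which is a loss of 4.1 dB. The constant is sharp: a two-layer code comes within any fixed $\epsilon$ of it with $\mathcal O((K^{4/3}+KN/R)\log N)$ measurements and $R$ RF chains. It gains 2.6 dB over Gaussian matrices. When $N$ is polynomial in $K$ and $T=o(N)$, the loss can be made to vanish if and only if $T/K^2\to\infty$. The results are information-theoretic, and no fast decoder is claimed.

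## I. Introduction

A mmWave link needs narrow beams, so the transmitter must learn the directions and strengths of a few propagation paths before sending data. Sweeping all $N$ directions is slow. Compressive training is faster, but carrier frequency offset often leaves only the magnitude of each received sample usable.

Li, Fang, Duan, Chen and Li [1] observed that beam alignment requires only $|x|$, the entrywise magnitude of the beam-space channel. Their sparse bipartite graph code (SBG-Code) separates the paths from one another. Without noise, it recovers $|x|$ with a prescribed probability from $\mathcal O(K^2)$ measurements. This exceeds the $\mathcal O(K)$ measurements of compressive phase retrieval [2]–[4], and the extra cost is justified in [1] by robustness to noise in simulations. Two questions follow. Does robustness require a quadratic number of measurements? How much is gained by asking for $|x|$ rather than $x$?

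We answer both questions for worst-case channels. We assign to each matrix an efficiency $\eta\in[0,1]$, equal to one for the exhaustive sweep, and let $\eta^\star(T)$ be the best efficiency available with $T$ rows. For $K\to\infty$, $N$ polynomial in $K$, and $T=o(N)$, we obtain the following.

| Number of measurements | Optimal efficiency | Loss |
|---|---|---|
| $K^{4/3}\log N\ll T\ll K^2$ | $\frac{2}{2+\pi}+o(1)$ | 4.1 dB |
| $T\gg K^2$ | $1-\Theta(K/\sqrt T)$ | tends to 0 dB |

The converse bounds hold for all complex matrices. Thus additional measurements bring no asymptotic benefit over a polynomially long range, and this range ends at the order $K^2$ used in [1].

Section II defines the efficiency, and Section III discusses earlier work. Section IV describes the code. Section V states the theorems, and Section VI treats receivers with antenna arrays. Section VII concludes. The proofs are in the appendices.

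## II. System Model

As in [1], the receiver observes
$$y=|Ax+w|,\qquad A\in\mathbb C^{T\times N}.$$
Here $w$ is noise, and $x$ belongs to the set $\Sigma_K$ of vectors with at most $K$ nonzero entries. We assume $4\le K\le N$. A transmitter with $R$ RF chains imposes the following constraint.

* **C1.** No row of $A$ has more than $R$ nonzero entries.

We write $a_j$ for the columns of $A$, $a_{tj}$ for its entries, $e_j$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean norm. The total training energy is $\|A\|_F^2$. For $A\neq0$, define
$$\eta(A)\triangleq\frac{N}{\|A\|_F^2}\ \inf_{\substack{x,x'\in\Sigma_K\\ |x|\ne|x'|}}\frac{\big\||Ax|-|Ax'|\big\|^2}{\big\||x|-|x'|\big\|^2}.\tag{1}$$
Let $\eta^\star(T)$ be its supremum over all $T\times N$ matrices. Taking $x=e_j$ and $x'=0$ shows that $\eta\le1$, and $A=I$ attains this value. The definition is modeled on near–far resistance in multiuser detection [5].

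To interpret (1), let $\|A\|_F^2=N$ and $\|w\|\le r$. Two channels can produce the same observation exactly when $\||Ax|-|Ax'|\|\le2r$. By homogeneity, the supremum of the distance between two magnitude vectors consistent with one observation is $2r/\sqrt{\eta(A)}$. To match the worst-case ambiguity of the sweep, the matrix $A$ therefore needs exactly $1/\eta(A)$ times as much energy.

## III. Review of Existing Solutions

Without noise, $4K-2$ generic measurements determine every $K$-sparse vector up to a global phase [3]. Fast schemes with $\mathcal O(K)$ measurements appear in [2], [4]. Random matrices give stable recovery from $\mathcal O(K\log(eN/K))$ measurements [6], [7], and limits on support recovery with Gaussian matrices are studied in [8].

The closest result is due to Xia, Xu and Xu [9]; see [10] for a recent extension to matrix sensing. They prove that the condition number of complex phase retrieval is at least $(1-\pi/4)^{-1/2}$, and that Gaussian matrices attain this value asymptotically. Their two-column argument shows that if (1) measured the error in $x$ up to a global phase, the efficiency could not exceed
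$$\gamma\triangleq1-\pi/4\approx0.215$$
for any $T$. This is a loss of 6.7 dB. Large Gaussian matrices also lose this much in our problem, as the pair $x=e_1$, $x'=e_2$ shows. We will see that they are not optimal when only $|x|$ is wanted.

If the phases of the measurements were available, restricted isometries would give efficiency $1-\epsilon$ with $\mathcal O_\epsilon(K\log N)$ rows [11]. The loss studied here is therefore caused by the missing phases.

Our treatment of $T\ge K^2$ adapts the construction and the counting argument for superimposed codes [12], [13]. The main new results concern $T\ll K^2$.

## IV. Proposed Two-Layer Code

### A. Sparse Encoding

Fix $\epsilon\in(0,1)$. The constants $J,\Gamma,C_1$ below depend only on $\epsilon$ and are chosen in Appendix B. Put
$$Q=\max\{K^{1/3},N/R\},\qquad T_0=\lceil C_1KQ\ln N\rceil,$$
$$M=\lceil C_1\max\{K,Q\}\rceil,\qquad L=\big\lceil C_1\sqrt{K/Q}\,\ln N\big\rceil.$$
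If $T_0\ge N$, we use $A=I$. Otherwise we combine two layers.

*Graph layer.* Take $L$ bipartite graphs, each with $N$ left nodes and $M$ right nodes. In each graph, every left node independently chooses one uniformly random right node. Stack the incidence matrices to obtain $B\in\{0,1\}^{ML\times N}$. This is the multiple-graph encoder of [1], with independent assignments and without modulation.

*Gaussian layer.* The matrix $G$ has $T_0$ independent rows. For each row, choose a density $\rho$ uniformly from
$$\rho_i=\Gamma^{1-i}/(2Q),\qquad i=1,\dots,J.$$
The entries of the row are $\rho^{-1/2}\chi_jg_j$, where $\chi_j\sim\mathrm{Bernoulli}(\rho)$ and $g_j\sim\mathcal{CN}(0,1)$ are independent given $\rho$.

The measurement matrix is
$$A=\begin{bmatrix}\sqrt{\alpha/T_0}\;G\\ \sqrt{(1-\alpha)/L}\;B\end{bmatrix},\qquad\alpha=\frac4{2+\pi}.\tag{2}$$

### B. Phaseless Decoding

Given $\|w\|\le r$, choose any $\hat x\in\Sigma_K$ with $\|y-|A\hat x|\|\le r$, and output $|\hat x|$. When $\|A\|_F^2=N$, the error is at most $2r/\sqrt{\eta(A)}$.

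### C. Discussions

The following informal picture explains the constant. Two kinds of channel pairs are hard to distinguish.

In the first, one weak path is added to strong common paths. The strong paths can be placed in quadrature with the weak one on all of its few graph measurements. The graph layer then has efficiency $0$. The Gaussian layer sees a reference of random phase and has efficiency $1/2$.

In the second, the channels have many comparable paths and disjoint supports. The graph layer separates most paths and has efficiency $1$. The Gaussian layer compares independent Rayleigh variables and has efficiency $\gamma$.

The energy split in (2) balances the two cases:
$$\frac\alpha2=\alpha\gamma+1-\alpha=\frac2{2+\pi}.\tag{3}$$
Theorem 1 shows that arbitrary matrices face the same tradeoff.

Equal power in all slots can also be arranged. Put $E=\epsilon\|A\|_F^2/T$, and replace each row of energy $E_t$ by $\lceil E_t/E\rceil$ copies rescaled to energy $E$. No distance decreases. The energy grows by a factor of at most $1+\epsilon$, and the number of rows by a factor of at most $1+1/\epsilon$.

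## V. Theoretical Analysis

### A. Main Results

For $a,u\in\mathbb C$, define
$$f(a,u)\triangleq\min_{s\in\mathbb R}|a+\mathrm isu|^2=\begin{cases}(\operatorname{Re}a\bar u)^2/|u|^2,&u\ne0,\\ |a|^2,&u=0.\end{cases}$$
This is the part of the energy of a weak signal $a$ that remains visible beside a strong signal in the direction $u$.

**Proposition 1.** *Let $\|A\|_F^2=N$. If $p\in\Sigma_{K-1}$ and $p_j=0$, then*
$$\eta(A)\le\sum_tf\big(a_{tj},(Ap)_t\big).$$

*Proof.* Use $x=sp+e_j$ and $x'=sp$ in (1). The denominator is one, and $(|su+a|-|su|)^2\to f(a,u)$ as $s\to\infty$. ∎

**Theorem 1.** *Every nonzero $A\in\mathbb C^{T\times N}$, whether or not it obeys C1, satisfies*
$$\eta(A)\le\frac2{2+\pi}+5\max\left\{\Big(\frac{16T}{K^2}\Big)^{1/5},\ \frac{2T}N\right\}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that, for all $4\le K\le N$ and $1\le R\le N$, the code of Section IV has at most*
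$$C_\epsilon\big(K^{4/3}+KN/R\big)\ln N$$
*rows. With probability at least $1/2$, it obeys C1 and satisfies*
$$\eta(A)\ge\frac2{2+\pi}-\epsilon.$$

*Proof.* See Appendix B. ∎

**Theorem 3.** *If $16\le T\le N/4$, then*
$$\min\left\{\frac1{10},\frac K{80\sqrt T}\right\}\le1-\eta^\star(T)\le\frac{16K}{\sqrt T}\cdot\frac{\ln N}{\ln T}.$$
*The right inequality is achieved by a matrix that obeys C1 whenever $R\ge\lceil2N/\sqrt T\rceil$.*

*Proof.* See Appendix C. ∎

### B. Analysis of Sample Complexity

Let $K\to\infty$ and $T/N\to0$. Theorems 1 and 2, with $R=N$, give
$$\eta^\star(T)\to\frac2{2+\pi}\qquad\text{if}\qquad\frac T{K^{4/3}\ln N}\to\infty\quad\text{and}\quad\frac T{K^2}\to0.$$
The same limit holds under C1 if also $TR/(KN\ln N)\to\infty$.

Suppose further that $N\le K^c$ for a fixed $c$. By Theorem 3, $\eta^\star(T)\to1$ if and only if $T/K^2\to\infty$. In that range $1-\eta^\star(T)=\Theta(K/\sqrt T)$.

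Comparison with [9] now quantifies the benefit of asking only for magnitudes. It is 2.6 dB on the plateau, and it approaches 6.7 dB beyond the quadratic threshold.

These statements concern all channels simultaneously. They do not say that $K^2$ measurements are needed for the noiseless, random-support guarantee of [1].

## VI. Extension to Antenna Array Receiver

Suppose that there are $N_t$ transmit and $N_r$ receive antennas. With a unit-norm combiner, each sample is the magnitude of a noisy linear form in the vectorized beam-space channel. The squared norm of this form is the transmit energy.

Theorem 1 and the left inequality of Theorem 3 therefore apply with $N=N_tN_r$, where $T$ counts scalar magnitudes. We make no achievability claim in this setting, because our rows need not factor into a beamformer and a combiner.

## VII. Conclusions

For $K^{4/3}\log N\ll T\ll\min\{K^2,N\}$, the optimal worst-case efficiency of phaseless beam alignment tends to $2/(2+\pi)$. For polynomial $N$ and $T=o(N)$, the loss disappears exactly when $T/K^2\to\infty$.

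We have not determined the optimum for smaller $T$, nor shown that the exponent $4/3$ is necessary. Efficient decoding is also open. The error terms were not optimized, and they are not informative for very small $K$.

## Appendix A: Proof of Theorem 1

Normalize $\|A\|_F^2=N$, and write $\eta=\eta(A)$. Let $\delta$ be the maximum in the theorem. We may assume that $\delta\le1/2$ and $\eta>0$. Any $K$ columns are then linearly independent, so $T\ge K$ and $N\ge4K$. Put
$$m=\Big\lfloor\frac{K-1}2\Big\rfloor\ge\frac K4,\qquad\omega_t=\frac1N\sum_j|a_{tj}|^2.$$
Then $\sum_t\omega_t=1$ and $T\le\delta^5m^2$. We use the convention $0/0=0$.

**Step 1: Imitating a column with $m$ other columns.** Let $P$ be the orthogonal projection onto $(\ker A)^\perp$. (Such projections are used for restricted isometry bounds in [14].) We have $AP=A$ and $\sum_jP_{jj}\le T$. Hence the set
$$\mathcal G=\{j:P_{jj}\le T/(\delta N)\}$$
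has at least $(1-\delta)N\ge2m+2$ elements. For $j\in\mathcal G$ we have $P_{jj}\le1/2$. The vector
$$h=\frac{Pe_j-P_{jj}e_j}{1-P_{jj}}$$
satisfies
$$h_j=0,\qquad Ah=a_j\neq0,\qquad\|h\|^2=\frac{P_{jj}}{1-P_{jj}}\le\frac{2T}{\delta N}.$$

We sparsify $h$ by sampling, as in Maurey's empirical method [15]. Let $\hat h$ be the average of $m$ independent random vectors, each equal to $(\|h\|^2/\bar h_k)e_k$ with probability $|h_k|^2/\|h\|^2$. Then $\hat h\in\Sigma_m$, $\hat h_j=0$ and $\mathbb E\hat h=h$. For every $j\in\mathcal G$, the error $\xi=A\hat h-a_j$ obeys
$$\mathbb E|\xi_t|^2\le\frac{\|h\|^2N\omega_t}m\le2\delta^4m\omega_t\triangleq b_t.\tag{4}$$

**Step 2: An energy parameter.** Draw $2m+2$ indices from $\mathcal G$ uniformly without replacement. Split them into ordered sets $S,S'$ of size $m+1$, with first elements $j,j'$. For each row $t$, put
$$X_t=|a_{tj}|^2,\qquad V_t=\sum_{k\in S\setminus\{j\}}|a_{tk}|^2,$$
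and define $X'_t,V'_t$ in the same way from $S'$. Let
$$\mu\triangleq\sum_t\mathbb E\big[X_t\mathbf 1\{X_t\le\delta V_t\}\big].$$
For an arbitrary matrix, $\mu$ plays the role of $\alpha$ in (3). Since $\mathbb EX_t\le\omega_t/(1-\delta)\le2\omega_t$, we have $\mu\le2$. Exchangeability and Jensen's inequality give
$$\mathbb E\frac{X_t}{X_t+V_t}\le\frac1m,\qquad\mathbb E\frac{X_t}{\sqrt{X_t+V_t}}=\frac{\mathbb E\sqrt{X_t+V_t}}{m+1}\le\sqrt{\frac{2\omega_t}m}.\tag{5}$$

**Step 3: A weak path among strong paths.** Given $j$, generate $\hat h$ independently of the other indices. With independent $g_k\sim\mathcal{CN}(0,1)$, set
$$p=\mathrm i\hat h+\delta\sum_{k\in S\setminus\{j\}}g_ke_k.$$
This vector is admissible in Proposition 1.

Fix a row, drop the subscript $t$, and write $a=a_{tj}$. Conditionally on the indices and on $\hat h$,
$$u\triangleq(Ap)_t=\mathrm i(a+\xi)+n,\qquad n\sim\mathcal{CN}(0,\sigma^2),\quad\sigma^2=\delta^2V.$$
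We claim that
$$\mathbb E_nf(a,u)\le|\xi|^2+\sigma^2,\tag{6}$$
$$\mathbb E_nf(a,u)\le X/2+X|\xi|/\sigma\qquad(\sigma>0).\tag{7}$$
Inequality (6) follows by taking $s=1$ in the definition of $f$.

For (7), first let $\xi=0$, and rotate so that $a\ge0$. Then
$$f(a,u)=X\,\frac{(\operatorname{Re}n)^2}{(\operatorname{Re}n)^2+(a+\operatorname{Im}n)^2}.$$
The variable $|a+\operatorname{Im}n|$ stochastically dominates $|\operatorname{Im}n|$ and is independent of $\operatorname{Re}n$. The mean is therefore at most $X/2$. A shift by $\mathrm i\xi$ changes the law of $u$ by at most $|\xi|/\sigma$ in total variation. Since $0\le f\le X$, this proves (7).

On the event $X\le\delta V$ we use (7), noting that $f=0$ if $V=0$. On this event $X/\sqrt V\le\sqrt2X/\sqrt{X+V}$. By (4) and (5), the second term of (7) contributes at most
$$\frac{\sqrt{2b_t}}\delta\sqrt{\frac{2\omega_t}m}\le3\delta\omega_t.$$

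On the event $X>\delta V$ we use (6). Here $X/(X+V)>\delta/2$, so (5) bounds the probability of the event by $2/(\delta m)$. Also $\sigma^2\le\delta X$. The contribution is at most
$$\frac{2b_t}{\delta m}+2\delta\omega_t\le3\delta\omega_t.$$

Summing over the rows and applying Proposition 1 gives
$$\eta\le\mu/2+6\delta.\tag{8}$$

**Step 4: Disjoint supports.** Let $x=\sum_{k\in S}g_ke_k$ and $x'=\sum_{k\in S'}g_ke_k$. Take expectations in $\eta\||x|-|x'|\|^2\le\||Ax|-|Ax'|\|^2$, and divide by $2(m+1)$. Since $\mathbb E|g_k|=\sqrt\pi/2$,
$$\eta\le\frac1{1-\delta}-\frac\pi4\sum_t\frac{\mathbb E\sqrt{(X_t+V_t)(X_t'+V_t')}}{m+1}.\tag{9}$$
By exchangeability, the $t$th summand equals
$$\mathbb E\frac{X\sqrt{X'+V'}}{\sqrt{X+V}}\ \ge\ \frac12\,\mathbb E\left[\frac{X\sqrt{V'}}{\sqrt{X+V}}+\frac{X\sqrt V}{\sqrt{X+V'}}\right].$$
For $X>0$ we have the pointwise inequality
$$\sqrt{\frac{V'}{X+V}}+\sqrt{\frac V{X+V'}}\ge\frac{\mathbf 1\{X\le\delta V\}+\mathbf 1\{X\le\delta V'\}}{\sqrt{1+\delta}}.$$
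If both indicators equal one, it follows from $\sqrt{V'/V}+\sqrt{V/V'}\ge2$. If only the second equals one, then $V<V'$, so $X+V\le(1+\delta)V'$. The remaining nontrivial case is symmetric.

The sum in (9) is thus at least $\mu/\sqrt{1+\delta}\ge\mu-\delta$. Hence
$$\eta\le1-\frac\pi4\mu+3\delta.\tag{10}$$

Multiply (8) by $\pi/2$ and add (10). The parameter $\mu$ cancels, leaving
$$(1+\pi/2)\eta\le1+(3\pi+3)\delta.$$
Therefore $\eta\le2/(2+\pi)+5\delta$. ∎

## Appendix B: Proof of Theorem 2

The case $A=I$ is immediate, so assume $T_0<N$. Put $\delta=\epsilon/10$.

**Step 1: One Gaussian measurement.** Let $Z_1,Z_2$ be jointly circular Gaussian variables of unit variance, whose correlation has modulus $\tau$. The classical envelope correlation formula [16, Ch. 1] states that
$$\mathbb E|Z_1||Z_2|=\phi(\tau)\triangleq\tfrac\pi4\,{}_2F_1\big(-\tfrac12,-\tfrac12;1;\tau^2\big).$$
The series has nonnegative coefficients, so $\phi$ is increasing and convex. Moreover, $\phi(0)=\pi/4$, $\phi(1)=1$ and $\phi'(1)=1/2$. Thus
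$$\beta(\tau)\triangleq\frac{1-\phi(\tau)}{1-\tau}$$
increases from $\gamma$ to $1/2$ on $[0,1]$.

For vectors $u,u'$ and $g\sim\mathcal{CN}(0,I)$, put
$$Y=(|g^{\mathsf T}u|-|g^{\mathsf T}u'|)^2,\qquad\Psi(u,u')=\mathbb EY,\qquad\zeta=\big\||u|-|u'|\big\|.$$
Let $\tau=|\langle u,u'\rangle|/(\|u\|\|u'\|)$, with $\tau=1$ if either vector vanishes. Then
$$\Psi=(\|u\|-\|u'\|)^2+2\|u\|\|u'\|(1-\phi(\tau))\ge\beta(\tau)\min_{|c|=1}\|u-cu'\|^2.\tag{11}$$
Replacing $u,u'$ by $|u|,|u'|$ changes $\tau$ to some $\tau_+\ge\tau$, so it does not increase $\Psi$. Hence
$$\Psi\ge\beta(\tau_+)\zeta^2\ge\gamma\zeta^2.$$

Choose $\Lambda\ge16$ such that $\beta(1-\frac1{\Lambda-1})\ge\frac12-\delta$. Then
$$\|u\|^2+\|u'\|^2\ge\Lambda\zeta^2\quad\Longrightarrow\quad\Psi\ge(\tfrac12-\delta)\zeta^2.\tag{12}$$
Indeed, the hypothesis gives $2\|u\|\|u'\|\ge(\Lambda-1)\zeta^2$, while $2\|u\|\|u'\|(1-\tau_+)\le\zeta^2$.

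We also need a truncated mean. Since $Y\le|g^{\mathsf T}(u-cu')|^2$ for $|c|=1$, (11) gives $\mathbb EY^2\le2\Psi^2/\gamma^2\le44\Psi^2$. Apply the inequality $\min\{y,1/\delta\}\ge y-\delta y^2/4$ to $sY/\Psi\le Y$. This yields
$$\mathbb E\min\{Y,1/\delta\}\ge(1-6\delta)s\qquad\text{for }0\le s\le\min\{\Psi,\tfrac12\}.\tag{13}$$

**Step 2: Parameters, row weights and energy.** Set
$$J=\lceil1/\delta\rceil,\quad\nu_0=\frac{4\Lambda^2}\delta,\quad\Gamma=\frac{\nu_0}\delta,\quad\theta^2=\frac{\rho_1}\delta,\quad C_0=\frac{(\nu_0+1)\theta^2}{\rho_J}.$$
All of these except $\theta$ depend only on $\delta$. We take $C_1$ sufficiently large in terms of $\delta$.

Since $Q\ge K^{1/3}$, we have $T_0+ML\le6C_1^2KQ\ln N$. This gives the asserted number of rows, and it is at most $6C_1N$.

Given its density, each row has binomial weight with mean at most $N/(2Q)$. The assumption $T_0<N$ gives $N/Q>C_1\ln N$. By the Chernoff bound, the probability that some row has weight above $N/Q\le R$ is at most $6C_1N^{1-C_1/6}\le1/10$.

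The variable $\|G\|_F^2/T_0$ has mean $N$ and variance at most $2N/(\rho_JT_0)$, while $\|B\|_F^2=LN$. By Chebyshev's inequality,
$$\|A\|_F^2\le(1+\delta)N\tag{14}$$
with probability at least $9/10$.

For a pair $x,x'\in\Sigma_K$ with $|x|\ne|x'|$, write
$$z_j=\big||x_j|-|x'_j|\big|,\qquad v_j=\max\{|x_j|,|x_j'|\}.$$
Scale the pair so that $\|z\|=1$. Put $\tilde z_j=\min\{z_j,\theta\}$ and $\tilde v_j=\min\{v_j,\theta\}$.

**Step 3: The graph layer.** We show that, with probability at least $9/10$, every such pair satisfies
$$\|\tilde v\|^2\le C_0\quad\Longrightarrow\quad\frac1L\big\||Bx|-|Bx'|\big\|^2\ge\|\tilde z\|^2-\delta.\tag{15}$$

Fix an ordered list of $b$ distinct left nodes, and let $1\le a\le b$. Let $c(a,b)$ count the pairs $(l,k)$ for which, in graph $l$, the $k$th node of the list shares a right node with an earlier node among the first $a$. Reveal the assignments in order. Each of the $bL$ events has conditional probability at most $a/M$, so $\mathbb Ee^{c(a,b)}\le e^{2abL/M}$. Therefore
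$$c(a,b)\le2abL/M+4b\ln N\tag{16}$$
for all lists and all $a$, except with probability at most $\sum_{b\geq1}bN^{-3b}<1/10$.

Assume (16). Following the ordering argument used for expanders in [17], list the support of $v$ by decreasing $v_j$. In a row $t$ that meets this support, let $j(t)$ be the first such index. Let $r_t$ be the sum of $\tilde v_k$ over the other indices in the row. Then
$$\big||Bx|_t-|Bx'|_t\big|\ge(\tilde z_{j(t)}-2r_t)_+.$$
If all the other $v_k$ are below $\theta$, this is the triangle inequality. Otherwise the right side is zero.

The other indices satisfy $\sum_k\tilde z_k^2\le\tilde v_{j(t)}r_t$. Squaring and summing over the rows therefore gives
$$\big\||Bx|-|Bx'|\big\|^2\ge L\|\tilde z\|^2-5\sum_t\tilde v_{j(t)}r_t.$$

Let $n(s)=\#\{k:\tilde v_k>s\}$, and apply (16) to initial segments of the list. We obtain
$$\begin{aligned}\sum_t\tilde v_{j(t)}r_t&=\int_0^\theta\!\!\int_0^\theta c\big(\min\{n(s),n(s')\},n(s')\big)\,ds\,ds'\\&\le\frac{2L}M\|\tilde v\|_1^2+4\theta\|\tilde v\|_1\ln N.\end{aligned}$$
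Now $\|\tilde v\|_1^2\le2KC_0$ and $2K\theta^2=K/(\delta Q)$. The loss in (15) is thus at most $20(C_0+\sqrt{C_0/\delta})/C_1\le\delta$.

**Step 4: Uniform control of the Gaussian layer.** Let $x_\chi$ denote the restriction of $x$ to $\{j:\chi_j=1\}$. Define
$$\psi=\min\left\{\frac12,\frac{\Psi(x_\chi,x'_\chi)}{\|z_\chi\|^2}\right\},\qquad\psi_j=\frac1J\sum_{i=1}^J\mathbb E[\psi\mid\rho=\rho_i,\ \chi_j=1],$$
with $\psi=1/2$ if $z_\chi=0$. By Step 1, $\gamma\le\psi_j\le1/2$. We show that, with probability at least $9/10$, every normalized pair satisfies
$$\frac1{T_0}\big\||Gx|-|Gx'|\big\|^2\ge\sum_jz_j^2\psi_j-5\delta.\tag{17}$$

We use two standard results.

* Any $n$ real polynomials of degree at most $d$ in $k\le n$ variables have at most $(8edn/k)^k$ sign patterns, zeros included [18].
* For a class of events with growth function $\Pi$, the empirical measure $\hat{\mathbb P}$ of $T_0$ independent samples satisfies $\hat{\mathbb P}(E)\ge\mathbb P(E)-\kappa\sqrt{\mathbb P(E)}$ for all $E$ in the class, except with probability at most $4\Pi(2T_0)e^{-T_0\kappa^2/4}$ [19].

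For a row $a^{\mathsf T}$, put $D(a)=(|a^{\mathsf T}x|-|a^{\mathsf T}x'|)^2$. Consider the events $\{D>r\}$ with $r\ge0$ and $x,x'\in\Sigma_K$. Writing $F=|a^{\mathsf T}x|^2+|a^{\mathsf T}x'|^2-r$, we have
$$D>r\iff F>0\ \text{ and }\ F^2>4|a^{\mathsf T}x|^2|a^{\mathsf T}x'|^2.$$
For fixed supports, these are two polynomial inequalities of degree at most four in $4K+1$ real parameters. There are at most $N^{2K}$ pairs of supports, and $T_0<N$. Hence $\ln\Pi(2T_0)=\mathcal O(K\ln N)$, with an absolute constant.

Take $\kappa^2=\delta^3\rho_J$. Then $T_0\kappa^2\ge\frac12C_1\delta^3\Gamma^{1-J}K\ln N$. For large $C_1$, with probability at least $9/10$, all these events satisfy
$$\hat{\mathbb P}(D>r)\ge(1-\delta)\mathbb P(D>r)-\delta^2\rho_J.$$
Integrate over $0\le r\le1/(\delta\rho_J)$. Given $\rho$ and $\chi$, we have $D=Y/\rho$, where $Y$ is formed from $x_\chi,x'_\chi$. Apply (13) with $s=\psi\|z_\chi\|^2$. The left side of (17) is then at least
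$$(1-\delta)(1-6\delta)\,\mathbb E\big[\rho^{-1}\psi\|z_\chi\|^2\big]-\delta.$$
The expectation equals $\sum_jz_j^2\psi_j\le1/2$, which proves (17).

**Step 5: Coordinates with efficiency near $1/2$.** We claim that
$$\psi_j\ge\tfrac12-3\delta\qquad\text{if }z_j>\theta\ \text{ or }\ \|\tilde v\|^2>C_0.\tag{18}$$
Condition on $\rho$ and on $\chi_j=1$. Put
$$W=\sum_{k\ne j}\chi_kv_k^2,\qquad Z=\sum_{k\ne j}\chi_kz_k^2\le W.$$
Each of the following conditions implies $\psi\ge1/2-\delta$.

* **(a)** $W\le z_j^2/\Lambda$. In this case $|\|x_\chi\|-\|x'_\chi\||\ge z_j-\sqrt W\ge3z_j/4$ and $\|z_\chi\|^2\le17z_j^2/16$. By (11), $\Psi\ge\frac9{17}\|z_\chi\|^2$.
* **(b)** $W\ge\Lambda(z_j^2+Z)$. In this case (12) applies.

Since $\mathbb EZ\le\rho_1=\delta\theta^2$, we have $Z\le\theta^2$ with probability at least $1-\delta$.

For $b>0$, let $W_b=\sum_{k\ne j}\chi_k\min\{v_k^2/b,1\}$. Its mean $\nu$ is proportional to $\rho$, and its variance is at most $\nu$. Also $W\ge bW_b$, and $W>b$ implies $W_b\ge1$. The Markov and Chebyshev inequalities give
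$$\begin{aligned}\nu\le\delta&\ \Longrightarrow\ \mathbb P(W\le b)\ge1-\delta,\\ \nu\ge\nu_0&\ \Longrightarrow\ \mathbb P(W\ge2\Lambda^2b)\ge1-\delta.\end{aligned}$$

Suppose that $z_j>\theta$, and take $b=z_j^2/\Lambda$. Consecutive densities differ by the factor $\nu_0/\delta$, so at most one of the $J$ densities has $\delta<\nu<\nu_0$. At each of the others, (a) or (b) holds with probability at least $1-2\delta$.

Suppose instead that $z_j\le\theta$ and $\|\tilde v\|^2>C_0$, and take $b=\theta^2$. Every density has $\nu\ge\rho_J(C_0/\theta^2-1)\ge\nu_0$. Thus (b) holds with probability at least $1-2\delta$.

In both cases $\psi_j\ge(1-3\delta)(\frac12-\delta)$, which proves (18).

**Step 6: Combining the layers.** With probability at least $6/10$, C1, (14), (15) and (17) all hold. Take any normalized pair.

If $\|\tilde v\|^2>C_0$, then (17) and (18) give
$$\big\||Ax|-|Ax'|\big\|^2\ge\alpha/2-8\delta.$$
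Otherwise, let $s=\sum_{j:z_j\le\theta}z_j^2\le\|\tilde z\|^2$. By (15), (17) and (18),
$$\big\||Ax|-|Ax'|\big\|^2\ge(1-s)\frac\alpha2+s(\alpha\gamma+1-\alpha)-8\delta.$$
By (3), both bounds equal $2/(2+\pi)-8\delta$. Together with (14), this gives $\eta(A)\ge2/(2+\pi)-\epsilon$. ∎

## Appendix C: Proof of Theorem 3

**Left inequality.** Let $\|A\|_F^2=N$ and $\eta(A)\ge1-\epsilon$, where $0<\epsilon\le1/10$. It suffices to prove that $\epsilon>K/(80\sqrt T)$.

The numbers $\|a_j\|^2-(1-\epsilon)$ are nonnegative and sum to $\epsilon N$. At most $N/4$ of them exceed $4\epsilon$. At most $T\le N/4$ columns contain the only nonzero entry of some row. Call the remaining columns *regular*. There are at least $N/2$ of them.

Say that a set of columns *covers* a row if one of them is nonzero in that row. Let $j$ be regular, and let $U$ consist of at most $K-1$ other columns. A generic $p$ supported on $U$ has $(Ap)_t\ne0$ in every row covered by $U$. For $u\ne0$ we have $f(a,u)+f(a,\mathrm iu)=|a|^2$. Averaging Proposition 1 over $p$ and $\mathrm ip$ gives
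$$1-\epsilon\le\|a_j\|^2-\frac12\sum_{t\text{ covered by }U}|a_{tj}|^2.$$
Thus $U$ covers at most $8\epsilon$ of the energy of $a_j$.

Put $d=\lfloor1/(10\epsilon)\rfloor(K-1)\ge K/(40\epsilon)$. Any set of at most $d$ other columns covers energy at most $0.8<\|a_j\|^2$. It therefore cannot cover the support of $a_j$.

We finish with the counting argument for superimposed codes [13]. Choose $k=\min\{\lfloor d/2\rfloor+1,\lceil N/2\rceil\}$ regular columns. Each is nonzero in more than $d/2$ rows not covered by the other $k-1$. Otherwise, adding one column for each such row would cover its support with at most $d$ columns.

These sets of rows are nonempty and disjoint. Hence $k\le T<N/2$, so $k>d/2$ and $T>d^2/4$. This gives $\epsilon>K/(80\sqrt T)$.

**Right inequality.** We use the Kautz–Singleton construction [12]. Choose a power of two $q\in[\sqrt T/2,\sqrt T]$, and put $\ell=\lceil\log_qN\rceil-1$. Label the columns by distinct polynomials over $\mathbb F_q$ of degree at most $\ell$. For each $(s,s')\in\mathbb F_q^2$, form a row whose entry is $q^{-1/2}$ if the polynomial takes the value $s'$ at $s$, and zero otherwise.

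The columns have unit norm, and any two share at most $\ell$ rows. Given $x,x'\in\Sigma_K$, each index $j$ in the union of their supports is therefore the only such index in at least $q-2K\ell$ rows. Each of these rows contributes $(|x_j|-|x_j'|)^2/q$. Since $q\ge T^{1/4}$,
$$1-\eta(A)\le\frac{2K\ell}q\le\frac{16K\ln N}{\sqrt T\,\ln T}.$$

Finally, select the polynomials one class at a time, where a class consists of $q$ polynomials that differ by constants. Each class contributes at most one entry to each row. The row weights are then at most $\lceil N/q\rceil\le\lceil2N/\sqrt T\rceil$. ∎

## References

[1] X. Li, J. Fang, H. Duan, Z. Chen, and H. Li, "Fast beam alignment for millimeter wave communications: A sparse encoding and phaseless decoding approach," arXiv:1811.04775, 2018.

[2] R. Pedarsani, D. Yin, K. Lee, and K. Ramchandran, "PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes," *IEEE Trans. Inf. Theory*, 2017.

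[3] Y. Wang and Z. Xu, "Phase retrieval for sparse signals," arXiv:1310.0873, 2013.

[4] Y. Li and V. Nakos, "Sublinear-time algorithms for compressive phase retrieval," arXiv:1709.02917, 2017.

[5] S. Verdú, *Multiuser Detection*. Cambridge University Press, 1998.

[6] Y. C. Eldar and S. Mendelson, "Phase retrieval: Stability and recovery guarantees," arXiv:1211.0872, 2012.

[7] Y. Xia and Z. Xu, "The performance of the amplitude-based model for complex phase retrieval," arXiv:2204.05492, 2022.

[8] L. V. Truong and J. Scarlett, "Support recovery in the phase retrieval model: Information-theoretic fundamental limits," arXiv:1901.10647, 2019.

[9] Y. Xia, Z. Xu, and Z. Xu, "Stability in phase retrieval: Characterizing condition numbers and the optimal vector set," arXiv:2404.07515, 2024.

[10] M. Sun and Z. Xu, "Optimal condition numbers in low-rank positive semidefinite matrix sensing," arXiv:2608.22418, 2026.

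[11] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, 2008.

[12] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.

[13] A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Probl. Inf. Transm.*, 1982.

[14] V. Guruswami, P. Manohar, and J. Mosheiff, "Sparsity and $\ell_p$-restricted isometry," arXiv:2205.06738, 2022.

[15] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[16] W. C. Jakes, Ed., *Microwave Mobile Communications*. Wiley, 1974.

[17] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[18] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Mach. Learn.*, 1995. The sign-pattern bound is derived there from Warren's theorem.

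[19] M. Anthony and J. Shawe-Taylor, "A result of Vapnik with applications," *Discrete Appl. Math.*, 1993.
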